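\documentclass[DIV12]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{xspace}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\PosRA}{\textrm{PosRA}\xspace}
\newcommand{\poss}{\texttt{POSS}\xspace}
\newcommand{\lex}{\times_{\mathtt{LEX}}}
\newcommand{\dir}{\times_{\mathtt{DIR}}}
\newcommand{\cat}{\cup_{\mathtt{CAT}}}
\newcommand{\pw}{\mathit{pw}}
\newcommand{\ID}{\mathit{ID}}
\newcommand{\la}{\mathsf{a}}
\newcommand{\lb}{\mathsf{b}}
\newcommand{\Tab}{\mathit{Tab}}
\newcommand{\Succ}{\mathit{Succ}}
\newcommand{\Min}{\mathit{Min}}
\newcommand{\Max}{\mathit{Max}}
\newcommand{\Lt}{\mathit{Lt}}
\newcommand{\strA}{\mathfrak{A}}
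\newcommand{\single}[1]{[\langle #1\rangle]}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\title{Possible Answers over Order-Incomplete Data\\
Realize Every Nontrivial Degree in NP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper studies how far the known tractable cases of the possibility problem
over partially ordered relations can be extended. The problem is to decide
whether a given list is one of the orderings allowed by a query result.
Amarilli, Ba, Deutch, and Senellart asked for a dichotomy on its complexity, and
for a syntactic characterization of its tractable cases. We show that every
nontrivial problem in NP is equivalent, under polynomial-time many-one
reductions, to the possibility problem of a fixed query in their positive
relational algebra. The query uses self-joins and both product operators, but
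neither accumulation nor inequalities, and it outputs only two distinct values.
The equivalence holds on arbitrary inputs, on unordered inputs, and on totally
ordered inputs. Hence, if $\mathrm{P}\neq\mathrm{NP}$, there is no
PTIME/NP-complete dichotomy over queries, and neither the tractable nor the
intractable queries are recursively enumerable.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Ordered data often loses part of its order when it is queried. The union of two
logs does not say how to interleave their entries, and the join of two rankings
does not say how to compare pairs on which the rankings disagree. A user who
obtains a list from another source may then want to know whether it is
consistent with the query result.

Amarilli, Ba, Deutch, and Senellart~\cite{abds} formalized this task as the
\emph{possibility problem}, \poss, for a positive relational algebra \PosRA over
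partially ordered bags. They showed that \poss is NP-complete for some fixed
queries, and that it is in PTIME under suitable restrictions on the operators
and on the input orders. Their article closes by asking for a complexity
dichotomy, together with a syntactic description of all tractable cases.

This paper shows that, unless $\mathrm{P}=\mathrm{NP}$, neither exists when the
cases to be classified are queries. The obstacle is already present without the
accumulation operator of~\cite{abds}. In that setting, no automaton or program
reads the output, and the query can only produce a labeled partial order.

The paper makes the following contributions.

\paragraph*{Complexity over All Queries (Section~\ref{sec:results})}
For every nontrivial language $A$ in NP, we construct a \PosRA query whose \poss
problem is polynomial-time equivalent to~$A$. The selections of the query use no
negation, and its output is a single column with two possible values. The same
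query works on arbitrary inputs, on unordered inputs, and on totally ordered
inputs. For instance, some query has a \poss problem equivalent to graph
isomorphism. If $\mathrm{P}\neq\mathrm{NP}$, then some query has an
NP-intermediate \poss problem, and the tractability of a query is undecidable.

The difficult direction is the reduction from \poss to~$A$. It must handle every
candidate list, every database, and every partial order on the database. A
\PosRA query has no way to reject a database: its result always has a possible
world, and adding input tuples never removes output tuples. The next three
contributions address this difficulty.

\paragraph*{Layered Results (Section~\ref{sec:layered})}
We study results with two values $\la$ and~$\lb$ in which no $\lb$ is forced to
precede an~$\la$. Their possible worlds are described by a \emph{gain function},
which counts the $\lb$'s made available by a set of~$\la$'s. We show that \PosRA
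can express a class of gain functions given by polynomials.

\paragraph*{A Single Hard Value (Section~\ref{sec:gain})}
We design a gain function whose possible worlds are known explicitly up to one
bit, which says whether a given graph has a large independent set. Thus, varying
the candidate list cannot pose any other hard question. Varying the input order
cannot either, because any comparability on the vertices sets the bit to zero.

\paragraph*{Ill-Formed Databases (Sections~\ref{sec:counting}
and~\ref{sec:query})}
We use bag semantics to test whether a database correctly encodes an instance
of~$A$: this is the case iff two queries return equally many tuples. We then
build these two numbers into the gain function, so that any difference between
them makes all candidate lists easy to check.

\bigskip

Section~\ref{sec:model} recalls the model. Earlier work is discussed in
Section~\ref{sec:compare}, and Section~\ref{sec:conclusion} lists the fragments
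that our result does not cover.

\section{Data Model and Query Language}
\label{sec:model}

We use the definitions of~\cite{abds}, and refer to its statements by their
numbers in the arXiv version. Tuples take their values in a countable domain
that contains $\mathbb{N}$ and two further values $\la$ and~$\lb$. We write
$\llcorner n\lrcorner$ for the set $\{1,\dots,n\}$, as square brackets are used
for constant queries.

A \emph{po-relation} $\Gamma=(\ID,T,<)$ consists of a finite set of identifiers,
a map $T$ from identifiers to tuples of a fixed arity, and a strict partial
order on~$\ID$. Its \emph{size} $|\Gamma|$ is $|\ID|$, and the
\emph{multiplicity} of a tuple is its number of preimages under~$T$. The set
$\pw(\Gamma)$ of \emph{possible worlds} contains the lists obtained by applying
$T$ to the linear extensions of~$<$. We view lists of unary tuples as words. A
\emph{po-database} maps each relation name of a schema to a po-relation. It is
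\emph{unordered} if all its orders are empty, and \emph{totally ordered} if they
are all total. An \emph{ideal} of a poset is a downward-closed subset.

\subsection{\PosRA Queries}

Queries are built from relation names and the following operators.

\begin{description}
\item[selection:] $\sigma_\psi$ keeps the identifiers whose tuple
satisfies~$\psi$, with the induced order. Here $\psi$ is a Boolean combination
of equalities between attributes, written $.1,.2,\dots$, and constants.
\item[projection:] $\Pi$ projects the tuples, and keeps all identifiers and
their order.
\item[union:] $\cup$ is the disjoint union, with no comparability between the
two operands.
\item[products:] $\lex$ and $\dir$ pair the identifiers and concatenate the
tuples. In $\lex$, we have $(x,y)<(x',y')$ iff $x<x'$, or $x=x'$ and $y<y'$. The
order of $\dir$ is discussed below.
\item[constants:] $[t]$ has a single identifier with tuple~$t$, and $[{\leq}n]$
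is the chain $1<\dots<n$.
\end{description}

The examples of~\cite{abds} give $\dir$ the usual product order, whereas its
written definition asks for a strict inequality in both components. Our results
hold under both readings, because we only use the implications
\begin{equation}
\label{eq:dir}
x<x' \text{ and } y<y'
\quad\Longrightarrow\quad (x,y)<(x',y')
\quad\Longrightarrow\quad x\leq x' \text{ and } y\leq y'.
\end{equation}
They extend to direct products with more than two factors.

A query is \emph{negation-free} if its selections only combine equalities with
$\wedge$ and~$\vee$. The \emph{concatenation} $\Gamma\cat\Gamma'$ is the
disjoint union in which all of $\Gamma$ is placed below all of~$\Gamma'$. For
operands of arity~$r$, it is expressed by the negation-free query
of~\cite[Lemma~2.6]{abds}:
\[
\Pi_{3,\dots,r+2}\Big(\sigma_{.1=.2}\big([{\leq}2]\lex
((\single{1}\lex\Gamma)\cup(\single{2}\lex\Gamma'))\big)\Big).
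\]

A \emph{count} is a function $D\mapsto|S(D)|$, where $S$ is a negation-free
query. Counts do not depend on the orders in~$D$. They include the constant~$1$,
and they are closed under products (use~$\lex$) and sums (use~$\cup$, after
padding the operands to a common arity with constant attributes).

\subsection{The Possibility Problem}

For a fixed query~$Q$, the problem $\poss(Q)$ takes as input a po-database $D$
and a list~$L$, and asks whether $L\in\pw(Q(D))$. The po-relation $Q(D)$ can be
computed in PTIME, so $\poss(Q)$ is in NP~\cite[Proposition~2.2 and
Theorem~4.1]{abds}.

Reductions are polynomial-time many-one, and two problems are \emph{equivalent}
if each reduces to the other. The classes of this equivalence are the
\emph{degrees}. A language $A\subseteq\{0,1\}^*$ is \emph{nontrivial} if it is
neither empty nor equal to $\{0,1\}^*$.

\section{General Complexity Results}
\label{sec:results}

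We now state the main theorem and derive its consequences. Its proof takes up
Sections~\ref{sec:layered}--\ref{sec:query}. Table~\ref{tab:complexity} compares
it to the results of~\cite{abds} on queries without accumulation.

\begin{table}
\footnotesize
\centering
\caption{Complexity of \poss without accumulation. The ia-width is a parameter
of~\cite{abds} that is at most~$1$ on unordered po-relations.}
\label{tab:complexity}
\begin{tabular}{llll}
\toprule
\textbf{Queries} & \textbf{Input po-relations} & \textbf{Complexity} & \\
\midrule
without $\dir$ & bounded width & always PTIME & \cite[Thm.~5.1]{abds}\\
without products & bounded width or ia-width & always PTIME &
\cite[Thm.~5.5]{abds}\\
without $\lex$ & totally ordered & can be NP-c. & \cite[Thm.~5.3]{abds}\\
\midrule
without $\dir$ & unordered & can be NP-c. & Example~\ref{exa:partition}\\
negation-free & arbitrary & every nontrivial NP degree & Thm.~\ref{thm:main}\\
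negation-free & unordered & every nontrivial NP degree & Thm.~\ref{thm:main}\\
negation-free & totally ordered & every nontrivial NP degree &
Thm.~\ref{thm:main}\\
\bottomrule
\end{tabular}
\end{table}

\begin{theorem}
\label{thm:main}
For every nontrivial language $A$ in NP, there is a negation-free \PosRA query
$Q$ of arity~$1$, whose results only contain the values $\la$ and~$\lb$, such
that:
\begin{enumerate}
\item $\poss(Q)$ on arbitrary po-databases reduces to~$A$;
\item $A$ reduces to $\poss(Q)$ on unordered po-databases, and to $\poss(Q)$ on
totally ordered po-databases.
\end{enumerate}
The query and its schema can be computed from a nondeterministic machine for~$A$
and a polynomial bound on its running time.
\end{theorem}

In particular, $\poss(Q)$ is equivalent to~$A$ on each of the three classes of
inputs. The first consequence is that there is no dichotomy.

\begin{corollary}
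\label{cor:ladner}
If $\mathrm{P}\neq\mathrm{NP}$, then there is a negation-free \PosRA query whose
\poss problem is neither in PTIME nor NP-complete. This holds simultaneously on
arbitrary, unordered, and totally ordered po-databases.
\end{corollary}

\begin{proof}
By Ladner's theorem~\cite{ladner}, some language in NP is neither in PTIME nor
NP-complete. It is nontrivial, so Theorem~\ref{thm:main} applies to it.
\end{proof}

The second consequence rules out any effective characterization of the tractable
queries, even one that leaves the remaining queries unclassified.

\begin{corollary}
\label{cor:undecidable}
Assume $\mathrm{P}\neq\mathrm{NP}$, and fix one of the three classes of inputs.
Among negation-free \PosRA queries, consider those for which \poss is in PTIME,
and those for which it is NP-complete. Neither set is recursively enumerable,
and neither has a recursively enumerable complement.
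\end{corollary}

\begin{proof}
Given a Turing machine~$\mathcal{M}$, let $A_{\mathcal{M}}$ contain the word~$0$
and the words $1\varphi$ such that $\varphi$ encodes a satisfiable formula and
$\mathcal{M}$ halts on the empty input within $|\varphi|$ steps. Define
$A'_{\mathcal{M}}$ in the same way, but require that $\mathcal{M}$ does not halt
within $|\varphi|$ steps. Both languages are nontrivial, and polynomial-time
nondeterministic machines for them can be computed from~$\mathcal{M}$.

If $\mathcal{M}$ halts, then $A_{\mathcal{M}}$ is NP-complete and
$A'_{\mathcal{M}}$ is finite. Otherwise, $A_{\mathcal{M}}$ is finite and
$A'_{\mathcal{M}}$ is NP-complete. By Theorem~\ref{thm:main}, the complement of
the halting problem is therefore computably many-one reducible to each of the
four sets.
\end{proof}

\paragraph*{Limits of the result}
Two output values are necessary, as \poss is trivial with one. If
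$\mathrm{P}\neq\mathrm{NP}$, the first two lines of Table~\ref{tab:complexity}
show that we cannot dispense with $\dir$ on totally ordered inputs, nor with
both products on unordered inputs. The theorem also has no counterpart for
certain answers, which are in PTIME for all \PosRA queries~\cite[Section~6.1]{abds}.

\section{Possible Worlds of Layered Po-Relations}
\label{sec:layered}

We first describe the possible worlds of the po-relations that our queries will
return. We then explain how to obtain such po-relations in \PosRA.

\subsection{Gains and Demands}

\begin{definition}
Let $\Gamma$ be a unary po-relation with values in $\{\la,\lb\}$, and let $X$ be
its set of $\la$-identifiers. For a $\lb$-identifier~$y$, let $X_y$ be the set
of $\la$-identifiers below~$y$. Given a strict partial order $\prec$ on~$X$, we
say that $\Gamma$ is \emph{layered over} $(X,\prec)$ if:
\begin{itemize}
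\item no $\lb$-identifier is below an $\la$-identifier;
\item the order of $\Gamma$ on $X$ is contained in~$\prec$;
\item every set $X_y$ is an ideal of~$\prec$.
\end{itemize}
The \emph{gain} of $I\subseteq X$ is the number $\gamma(I)$ of
$\lb$-identifiers $y$ such that $X_y\subseteq I$.
\end{definition}

Let $L$ be a word over $\{\la,\lb\}$ with $N$ occurrences of~$\la$. For
$0\leq t\leq N$, its \emph{demand} $d_L(t)$ is the number of occurrences
of~$\lb$ that are preceded by at most $t$ occurrences of~$\la$. Every
nondecreasing sequence $d(0),\dots,d(N)$ in $\mathbb{N}$ is the demand of a
word, namely,
\[
\lb^{d(0)}\,\la\,\lb^{d(1)-d(0)}\cdots\la\,\lb^{d(N)-d(N-1)}.
\]

\begin{lemma}
\label{lem:worlds}
Let $\Gamma$ be layered over $(X,\prec)$, with $|X|=N$. A word $L$ over
$\{\la,\lb\}$ is in $\pw(\Gamma)$ iff it has $N$ occurrences of~$\la$ and
$\gamma(X)$ occurrences of~$\lb$, and some linear extension $x_1,\dots,x_N$
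of~$\prec$ satisfies
\begin{equation}
\label{eq:demand}
d_L(t)\leq\gamma(\{x_1,\dots,x_t\})\qquad\text{for all } 0\leq t\leq N.
\end{equation}
\end{lemma}

\begin{proof}
For the forward direction, take a linear extension of $\Gamma$ that spells~$L$,
and let $x_1,\dots,x_N$ be its $\la$-identifiers in order. If $y$ is preceded by
at most $t$ of them, then $X_y\subseteq\{x_1,\dots,x_t\}$. Hence
\eqref{eq:demand} holds.

This sequence may fail to extend~$\prec$. If $x_j\prec x_i$ with $i<j$, exchange
$x_i$ and~$x_j$. The only prefix sets that change are those that contained $x_i$
but not~$x_j$. An ideal $X_y$ included in such a set does not contain~$x_i$, so
it is still included in it after the exchange. Thus \eqref{eq:demand} is
preserved. Each exchange reduces the number of inversions with respect to a
fixed linear extension of~$\prec$, so the process ends with a linear extension
of~$\prec$.

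For the backward direction, let $r(y)$ be the least $t$ such that
$X_y\subseteq\{x_1,\dots,x_t\}$. If $y<y'$, then $X_y\subseteq X_{y'}$, so
$r(y)\leq r(y')$. Sort the $\lb$-identifiers as $y_1,y_2,\dots$ by
increasing~$r$, breaking ties according to a linear extension of~$\Gamma$. Place
$x_i$ at the $i$-th $\la$ of~$L$, and $y_j$ at the $j$-th~$\lb$. This respects
all comparabilities between identifiers with the same value. If the $j$-th $\lb$
is preceded by exactly $t$ occurrences of~$\la$, then
\[
j\leq d_L(t)\leq\gamma(\{x_1,\dots,x_t\})=|\{y\mid r(y)\leq t\}|.
\]
Hence $r(y_j)\leq t$, so all of $X_{y_j}$ precedes~$y_j$. There are no other
comparabilities.
\end{proof}

Layered po-relations already give hardness on unordered inputs. The next example
adapts the reduction of Warmuth and Haussler~\cite{wh} for shuffles of words.

\begin{example}
\label{exa:partition}
Consider the query
\[
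\Pi_3\Big(\sigma_{.1=.2}\big(R\lex
((S\lex\single{\la})\cat(S\lex\single{\lb}))\big)\Big).
\]
Take an instance of the NP-hard unary 3-partition problem~\cite{gj}: integers
$n_1,\dots,n_{3m}$ of sum~$mB$, with $B/4<n_i<B/2$. Let $R$ and $S$ be
unordered, with one copy of each $i$ in~$R$ and $n_i$ copies in~$S$. The result
is a union of blocks, where the $i$-th block has $n_i$ copies of~$\la$ below
$n_i$ copies of~$\lb$. We have $\gamma(I)\leq|I|$, with equality iff $I$
consists of the $\la$'s of a set of blocks. By Lemma~\ref{lem:worlds}, the word
$(\la^B\lb^B)^m$ is a possible world iff the $n_i$ can be partitioned into
groups of sum~$B$.
\end{example}

Hardness in this example comes from the many competing linear extensions. We
will instead arrange that one linear extension is the best at all times.

\begin{definition}
A function $g$ on $\{0,\dots,|X|\}$ is the \emph{envelope} of a function
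$\gamma$ on the ideals of $(X,\prec)$ if $\gamma(I)\leq g(|I|)$ for every
ideal~$I$, and some linear extension of~$\prec$ achieves equality on all its
prefixes.
\end{definition}

The following is then immediate from Lemma~\ref{lem:worlds}.

\begin{corollary}
\label{cor:envelope}
Let $\Gamma$ be layered over $(X,\prec)$, and assume that its gain has an
envelope~$g$. Then $\pw(\Gamma)$ consists of the words $L$ over $\{\la,\lb\}$
with $|X|$ occurrences of~$\la$ and $g(|X|)$ occurrences of~$\lb$ such that
$d_L(t)\leq g(t)$ for all~$t$.
\end{corollary}

\subsection{Expressing Gains in \PosRA}

Fix negation-free queries $W_0,\dots,W_m$. Given a po-database~$D$, the
\emph{class} $X_j$ is the set of identifiers of $W_j(D)$, and we take the
classes to be disjoint. Let $(X,\prec)$ be their union, where each class keeps
its order and distinct classes are incomparable. For $I\subseteq X$, we write
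$c_j=|I\cap X_j|$.

\begin{definition}
A \emph{term} is a triple $(J,S,\psi)$, where $J\subseteq\{0,\dots,m\}$, where
$S$ is a negation-free query, and where $\psi$ is a (possibly empty) conjunction
of equalities on the attributes of~$S$ and of the $W_j$ for $j\in J$. Its
\emph{value} on $D$ and $I\subseteq X$ is the number of ways to choose an
identifier $x_j\in I\cap X_j$ for each $j\in J$, and an identifier of $S(D)$, so
that their tuples satisfy~$\psi$.
\end{definition}

For instance, the product of $c_j$ with a count is a term with $J=\{j\}$.

\begin{lemma}
\label{lem:realize}
Given a nonempty finite list of terms, we can compute a negation-free query $Q$
with the following property. For every po-database~$D$, the result $Q(D)$ is
layered over $(X,\prec)$, and the gain of every ideal $I$ is the sum of the
values of the terms on $D$ and~$I$.
\end{lemma}

\begin{proof}
Let the terms be $(J_i,S_i,\psi_i)$ for $1\leq i\leq\ell$, and pad the $S_i$ to
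a common arity. Define the following queries, where the tuples of zeros have the
arity required by the unions:
\begin{align*}
\Lambda&=\single{\la}\cat\single{\lb},\\
Y_*&=\single{0,\dots,0,0}\cat
\textstyle\bigcup_{i=1}^{\ell}\big(S_i\lex\single{i}\big),\\
Y_j&=\single{0,\dots,0,0}\cat
\big((W_j\lex[{\leq}2])\cup\single{0,\dots,0,3}\big)
\qquad\text{for } 0\leq j\leq m.
\end{align*}
We call the last attribute of $Y_*$ or $Y_j$ its \emph{tag}. Thus $Y_j$ has a
least element with tag~$0$, elements $(x,1)<(x,2)$ for each $x\in X_j$, and an
element with tag~$3$ that is only comparable to the least element. Let
\[
Q=\Pi_1\big(\sigma_\varphi(\Lambda\dir Y_*\dir Y_0\dir\cdots\dir Y_m)\big),
\]
where $\varphi$ is the disjunction of the following mutually exclusive
conjunctions of equalities.
\begin{itemize}
\item For each~$j$: the value of $\Lambda$ is~$\la$, the tag of $Y_j$ is~$1$,
and all other tags are~$0$.
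\item For each~$i$: the value of $\Lambda$ is~$\lb$, the tag of $Y_*$ is~$i$,
the tag of $Y_j$ is $2$ if $j\in J_i$ and $3$ otherwise, and $\psi_i$ holds.
\end{itemize}
The $\la$-identifiers of $Q(D)$ are in bijection with~$X$, and we identify them
with~$X$. The $\lb$-identifiers are in bijection with the choices counted by the
terms for $I=X$.

We now check the order using~\eqref{eq:dir}. The factor $\Lambda$ ensures that
no $\lb$ is below an~$\la$. If $x\in X_j$ is below $x'\in X$ in~$Q(D)$, then the
factor $Y_j$ shows that $x'\in X_j$ and $x\prec x'$.

Last, let $y$ be a $\lb$-identifier for the $i$-th term and the choice
$(x_j)_{j\in J_i}$, and let $x\in X_j$. If $x$ is below~$y$, then the factor
$Y_j$ shows that $j\in J_i$ and $x\preceq x_j$. Conversely, if these two
conditions hold, then $x$ is strictly below $y$ in every factor, so it is
below~$y$. Hence $X_y$ is the ideal generated by the $x_j$ for $j\in J_i$. An
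ideal $I$ includes $X_y$ iff it contains these elements, which gives the claimed
gain.
\end{proof}

\section{A Gain Function with One Hard Value}
\label{sec:gain}

This section does not involve queries. Fix $n\geq2$, a simple graph $H$ with
vertex set $\llcorner n\lrcorner^2$, and a strict partial order $\lhd$ on
$\llcorner n\lrcorner$. In the application, $\lhd$ will come from the input
po-database, so we have no control over it. Define
\[
\beta=\begin{cases}
1&\text{if $\lhd$ is empty and $H$ has an independent set of size $n$,}\\
0&\text{otherwise.}
\end{cases}
\]

Let $X_1,X_2,X_3$ be disjoint copies of $\llcorner n\lrcorner^2$, each ordered by
the lexicographic product of $\lhd$ with itself. Let $X_4=\{u\}$ and
$X_5=\{u'\}$. We write $X'$ for the union of these five mutually incomparable
classes, and $M=3n^2+2$ for its size. For $I\subseteq X'$, let
$c_j=|I\cap X_j|$ as before. For $j\leq3$, let $z_j(v)\in\{0,1\}$ indicate
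whether $I$ contains the copy of~$v$ in~$X_j$. We set
\begin{align*}
\Phi(I)&=\sum_{v}z_1(v)\,(1-z_2(v))
+\sum_{(v,v')\text{ adjacent in }H}z_1(v)\,z_2(v')
+\sum_{i\neq i'}z_3(i,i'),\\
U(I)&=(1+c_1)(1+c_2)(1+c_3)(2n+1+2c_4)(2n+1+2c_5),\\
G_H(I)&=U(I)+c_4\,(1-c_5)\,(1-\Phi(I)).
\end{align*}
The penalty $\Phi$ is nonnegative, and it only matters when $I$ contains $u$ but
not~$u'$. The product $U$ has two roles: it confines this situation to a single
size of~$I$, and it cancels the negative coefficients of the second summand.

\begin{proposition}
\label{prp:envelope}
Let $t^*=3n+1$. There is a strictly increasing function
$f:\{0,\dots,M\}\to\mathbb{N}$, which depends only on~$n$ and is computable in
time polynomial in~$n$, such that $G_H$ has the envelope
\[
f_\beta(t)=\begin{cases}
f(t)+\beta&\text{if } t=t^*,\\
f(t)&\text{otherwise.}
\end{cases}
\]
\end{proposition}

To prove this, we study $U$ and $\Phi$ separately. Consider the $M$ numbers
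given by three copies of $1+1/\nu$ for each $1\leq\nu\leq n^2$, and two copies
of $1+1/(n+\frac12)$. Sort them as $\rho_1\geq\dots\geq\rho_M$, and define
\[
f(t)=(2n+1)^2\rho_1\cdots\rho_t.
\]
A \emph{round-robin order} is a linear extension of~$X'$ obtained as follows.
Choose linear extensions of $X_1$, $X_2$, and~$X_3$. Perform $n^2$ rounds, each
of which outputs the next element of each of these three classes. Insert $u$
and~$u'$, in either order, just after round~$n$.

\begin{lemma}
\label{lem:product}
We have $U(I)\leq f(|I|)$ for all $I\subseteq X'$, with equality on every prefix
of a round-robin order. If equality holds for a set $I$ with $c_4=1$ and
$c_5=0$, then $|I|=t^*$ and $c_1=c_2=c_3=n$.
\end{lemma}

\begin{proof}
We have $U(\emptyset)=(2n+1)^2$. Adding a $\nu$-th element of a class $X_j$ with
$j\leq3$ multiplies $U$ by $1+1/\nu$. Adding $u$ or~$u'$ multiplies it by
$(2n+3)/(2n+1)=1+1/(n+\frac12)$. Hence $U(I)/(2n+1)^2$ is the product of a
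submultiset of $|I|$ of the~$\rho_t$. This gives the inequality, with equality
iff the submultiset is $\{\rho_1,\dots,\rho_{|I|}\}$. A round-robin order uses
the factors in the order $\rho_1,\dots,\rho_M$, so its prefixes achieve
equality.

The value $1+1/(n+\frac12)$ occurs exactly at the positions $t^*$ and $t^*+1$.
If equality holds and $I$ uses this value exactly once, then $|I|=t^*$, and $I$
uses no factor $1+1/\nu$ with $\nu>n$. Thus $c_1,c_2,c_3$ are at most~$n$, and
their sum is~$3n$.
\end{proof}

In particular, the values of $f$ are values of~$U$, so they are integers. They
are strictly increasing because each $\rho_t$ is greater than~$1$.

\begin{lemma}
\label{lem:penalty}
Some ideal $I$ of~$X'$ satisfies $c_1=c_2=c_3=n$ and $\Phi(I)=0$ iff $\beta=1$.
\end{lemma}

\begin{proof}
For the forward direction, let $Z_j\subseteq\llcorner n\lrcorner^2$ be the set
corresponding to $I\cap X_j$. The three sums in $\Phi$ vanish. The first gives
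$Z_1\subseteq Z_2$, so $Z_1=Z_2$ by cardinality. The second then shows that
$Z_1$ is an independent set of size~$n$. The third shows that $Z_3$ is contained
in the diagonal, so it equals the diagonal by cardinality. If we had $i\lhd i'$,
then $(i,i')$ would be below $(i',i')$, and $Z_3$ would not be an ideal. Hence
$\lhd$ is empty.

For the backward direction, every subset of~$X'$ is an ideal because $\lhd$ is
empty. We take an independent set of size~$n$ in $X_1$ and in~$X_2$, and the
diagonal in~$X_3$.
\end{proof}

We can now prove Proposition~\ref{prp:envelope}.

\begin{proof}
Let $I$ be an ideal such that $G_H(I)>f(|I|)$. All quantities are integers, we
have $U(I)\leq f(|I|)$, and the second summand of $G_H$ is at most~$1$. Hence
$U(I)=f(|I|)$ and the second summand equals~$1$, that is, $c_4=1$, $c_5=0$, and
$\Phi(I)=0$. Lemmas~\ref{lem:product} and~\ref{lem:penalty} give $|I|=t^*$ and
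$\beta=1$, and we have $G_H(I)=f(t^*)+1$. So $G_H(I)\leq f_\beta(|I|)$ for all
ideals.

It remains to achieve this bound. If $\beta=0$, take a round-robin order with
$u'$ before~$u$. The second summand then vanishes on all prefixes. If $\beta=1$,
let $I$ be given by Lemma~\ref{lem:penalty}. Take a round-robin order whose
first $n$ rounds enumerate $I\cap(X_1\cup X_2\cup X_3)$, with $u$ before~$u'$.
The second summand is $1$ on the prefix of size~$t^*$, and $0$ on the others.
\end{proof}

We last check that $G_H$ has nonnegative coefficients, so that it can be stored
in a database. Call $e\subseteq X'$ a \emph{transversal} if it has at most one
element in each class.

\begin{lemma}
\label{lem:weights}
We can compute in PTIME from $H$ an integer $0\leq\kappa_H(e)\leq n^5$ for each
transversal~$e$, such that $G_H(I)=\sum_{e\subseteq I}\kappa_H(e)$ for all
$I\subseteq X'$.
\end{lemma}

\begin{proof}
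Expand $G_H$ as a polynomial in the indicator variables of the elements of~$X'$.
Every monomial corresponds to a transversal, and we let $\kappa_H(e)$ be its
coefficient. In~$U$, every transversal has coefficient $(2n+1)^2$, $2(2n+1)$,
or~$4$. In the second summand, all coefficients are in $\{-1,0,1\}$. Finally,
$(2n+1)^2+1\leq n^5$ for $n\geq2$.
\end{proof}

\section{Testing Well-Formedness by Counting}
\label{sec:counting}

From now on, we fix a nontrivial language $A$ in NP. We encode its instances as
databases, and show that the correct encodings are defined by an equality
between two counts.

\subsection{Encoding Instances}

As the independent set problem is NP-complete~\cite{gj}, we can map each word
$w$ in PTIME to a graph with $\nu$ vertices and an integer $1\leq k\leq\nu$,
such that $w\in A$ iff the graph has an independent set of size~$k$. Let
$n=\max(\nu,|w|,2)$. Add $n-k$ isolated vertices, which leaves at most
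$2n\leq n^2$ vertices. Then add vertices adjacent to all others until there are
$n^2$ vertices, and name the vertices by $\llcorner n\lrcorner^2$. The resulting
graph $H_w$ has an independent set of size~$n$ iff $w\in A$.

Let $\strA_w$ be the structure with domain $\llcorner n\lrcorner$ that has:
\begin{itemize}
\item the successor relation $\Succ$, and unary relations $\Min=\{1\}$ and
$\Max=\{n\}$;
\item unary relations $P_0$ and $P_1$, holding the positions of the zeros and of
the ones of~$w$;
\item for each $J\subseteq\{1,\dots,5\}$, a relation $\Tab_J$ of arity
$2|J\cap\{1,2,3\}|+5$, defined next.
\end{itemize}
A transversal $e$ that meets exactly the classes $X_j$ for $j\in J$ is described
by a tuple $\bar e$ over $\llcorner n\lrcorner$, which concatenates its elements
in $X_1$, $X_2$, and~$X_3$. The relation $\Tab_J$ contains $(\bar e,\bar k)$ for
the lexicographically first $\kappa_{H_w}(e)$ tuples
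$\bar k\in\llcorner n\lrcorner^5$. There are enough such tuples by
Lemma~\ref{lem:weights}.

Our schema will contain these relation names and two unary names $R$ and~$R'$.
The domain of the structure is supplied by the query
\[
V=\Pi_1\big(\sigma_{.1=.2}(R\dir R')\big).
\]
We use two relations so that $V(D)$ can be unordered even when $D$ is totally
ordered.

\begin{definition}
\label{def:encodes}
A po-database $D$ \emph{encodes} $w$ if $V(D)$ has no duplicates, and its values
can be identified with the domain of $\strA_w$ so that the following holds. For
each relation $S$ of~$\strA_w$, a tuple over these values has multiplicity $1$
in the po-relation $S$ of~$D$ if it belongs to $S$ in~$\strA_w$, and
multiplicity $0$ otherwise.
\end{definition}

If $D$ encodes a word, then we can recover the word and the identification in
PTIME by following~$\Succ$. The definition says nothing about the orders in~$D$.

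\subsection{Defining the Encodings by an Equation}

\begin{proposition}
\label{prp:counts}
There are a schema extending the one above, and counts $p$ and $q$ over it, such
that:
\begin{enumerate}
\item every po-database $D$ with $p(D)=q(D)$ encodes a word;
\item given~$w$, we can compute in PTIME an unordered po-database $D$ that
encodes~$w$, satisfies $p(D)=q(D)$, and makes $V(D)$ unordered; the same is true
with a totally ordered~$D$.
\end{enumerate}
\end{proposition}

To prove this, we use a theorem of Gr\"adel. A \emph{successor structure} is a
finite structure whose signature includes the successor relation of a linear
order on the domain, and constants for the first and last elements.

\begin{theorem}[\cite{graedel}]
\label{thm:graedel}
Let $\mathcal{K}$ be a class of successor structures that is closed under
isomorphism and decidable in PTIME. Then $\mathcal{K}$ is defined, among
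successor structures, by a sentence
$\exists Z_1\cdots\exists Z_l\,\forall\bar v\;\chi$, where the $Z_i$ are
relation variables and $\chi$ is a quantifier-free conjunction of clauses, each
having at most one positive occurrence of an atom over the~$Z_i$.
\end{theorem}

The proof of this theorem transcribes a machine with a polynomial time bound, so
the sentence can be computed from the machine and the bound. We now show
Proposition~\ref{prp:counts}.

\begin{proof}
Let $\mathcal{K}$ be the class of structures isomorphic to some~$\strA_w$, where
we read $\Min$ and $\Max$ as constants. It is in PTIME: we read $w$ from $P_0$
and~$P_1$, compute~$\strA_w$, and compare. Apply Theorem~\ref{thm:graedel}. Let
$\mathcal{U}$ consist of the relation names of~$\strA_w$, the names
$Z_1,\dots,Z_l$, and a binary name~$\Lt$. The schema is
$\mathcal{U}\cup\{R,R'\}$.

Let $\theta$ be a quantifier-free formula over~$\mathcal{U}$, written with
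$\neg$ and~$\wedge$, whose universal closure states that:
\begin{itemize}
\item $\Lt$ is a strict linear order;
\item $\Min$ can only hold of its first element, $\Max$ of its last element, and
$\Succ$ of an element and the next one;
\item if $\Min(v')$ and $\Max(v'')$ hold, then $\chi$ holds with $v'$ and $v''$
in place of the two constants.
\end{itemize}

Given~$D$, let $\mu_S(\bar s)$ be the multiplicity of the tuple $\bar s$ in the
po-relation~$S$, and let $\mu_V(s)$ be the multiplicity of $s$ in~$V(D)$. Turn
$\neg\theta$ into an integer polynomial $\eta(\bar s)$ by replacing each atom
$S(\bar v)$ by the corresponding multiplicity, each equality by its indicator,
each $\neg\alpha$ by $1-\alpha$, and each $\wedge$ by a product. When all
multiplicities are $0$ or~$1$, we have $\eta=0$ iff $\theta$ holds.

In what follows, each summation variable ranges over the values of $V(D)$,
counted with their multiplicity. Write $\#S=\sum_{\bar s}\mu_S(\bar s)$, and
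define
\begin{align*}
\Delta(D)={}&\sum_s(\mu_V(s)-1)
+\sum_{S\in\mathcal{U}}\sum_{\bar s}\mu_S(\bar s)\,(\mu_S(\bar s)-1)
+\sum_{\bar s}\eta(\bar s)^2\\
&+(\#\Min-1)^2+(\#\Max-1)^2+(\#\Succ-|V(D)|+1)^2.
\end{align*}
Expanding all products, we can write $\Delta$ as an integer combination of sums
of the form $\sum_{s_1,\dots,s_r}\pi$, where $\pi$ is a product of
multiplicities and equality indicators. Each such sum is a count. Indeed, take
the product of $r$ copies of~$V$ and of one copy of the relevant relation (or
of~$V$) for each multiplicity in~$\pi$, and select the required equalities.
Collecting the positive and the negative coefficients gives counts $p$ and $q$
such that $\Delta=p-q$.

For the first claim, assume $\Delta(D)=0$. Every summand in the definition of
$\Delta$ is nonnegative, so they all vanish. The first two sums show that $V(D)$
has no duplicates, and that tuples over its values have multiplicity $0$ or~$1$.
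These tuples therefore form a structure over~$\mathcal{U}$. The third sum shows
that this structure satisfies the universal closure of~$\theta$. The three
squares show that $\Min$ and $\Max$ are singletons, and that $\Succ$ is the
entire successor relation of~$\Lt$. We thus have a successor structure that
satisfies the sentence of Theorem~\ref{thm:graedel}, so $D$ encodes a word.

For the second claim, compute~$\strA_w$, and interpret $\Lt$ by the usual order.
Instantiating $\chi$ on all tuples gives a satisfiable propositional Horn
formula of polynomial size, whose variables are the atoms over the~$Z_i$.
Solving it gives interpretations of the~$Z_i$ in PTIME. Let $R$ and $R'$ contain
each element of $\llcorner n\lrcorner$ once. Then $D$ encodes~$w$ and
$\Delta(D)=0$, whatever orders we choose. We either leave all relations
unordered, or order $R$ increasingly, $R'$ decreasingly, and the other relations
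by arbitrary total orders. In both cases, $V(D)$ is unordered
by~\eqref{eq:dir}.
\end{proof}

\section{Constructing the Query}
\label{sec:query}

We now combine the previous sections to prove Theorem~\ref{thm:main}. We add one
element $u_0$ to the poset~$X'$, and make the gain $G_H$ available only after
$u_0$ has been enumerated. When $p=q$, it will be best to enumerate $u_0$ first.
When $p\neq q$, it will be best to enumerate it last, so that the contents of
the tables have no effect before the end.

We use the six classes given by
\[
W_0=W_4=W_5=\single{0},\qquad W_1=W_2=W_3=V\lex V.
\]
Write $X_0=\{u_0\}$ and $X'=X_1\cup\dots\cup X_5$, so that $X=X_0\cup X'$, and
let $M=|X'|$.

For $J\subseteq\{1,\dots,5\}$, let $\Tab'_J$ be the query that joins each of the
last five attributes of $\Tab_J$ with a copy of~$V$. Let $\psi_J$ equate its
first $2|J\cap\{1,2,3\}|$ attributes, in order, with those of the $W_j$ for
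$j\in J\cap\{1,2,3\}$. Let $\widehat G(I)$ be the sum over~$J$ of the values of
the terms $(J,\Tab'_J,\psi_J)$, and let $B=\widehat G(X')$. We will use three
facts:
\begin{itemize}
\item $B$ is a count, since each of its summands is the size of a selection on a
product of queries;
\item $0\leq\widehat G(I)\leq B$ for all $I\subseteq X$, since terms are
nonnegative and monotone in~$I$;
\item if $D$ encodes~$w$, then $X'$ is the poset of Section~\ref{sec:gain},
where $\lhd$ is the order of~$V(D)$, and $\widehat G(I)=G_{H_w}(I\cap X')$ by
Lemma~\ref{lem:weights}.
\end{itemize}

Let $\lambda=B(p^2+q^2)$, and consider the function
\[
\gamma(I)=\lambda\,(c_1+\dots+c_5)+2Bpq\,c_0+c_0\,\widehat G(I).
\]
It is a sum of terms: $\lambda$ and $2Bpq$ are counts, and $c_0\,\widehat G$ is
the sum of the terms $(J\cup\{0\},\Tab'_J,\psi_J)$. We define $Q$ to be the
query given for~$\gamma$ by Lemma~\ref{lem:realize}. As $|I|=c_0+\dots+c_5$, we
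can rewrite the gain as
\begin{equation}
\label{eq:switch}
\gamma(I)=\lambda\,|I|+c_0\,\big(\widehat G(I)-B\,(p-q)^2\big).
\end{equation}

We compute its envelope in each of the two cases.

\begin{lemma}
\label{lem:illformed}
If $p(D)\neq q(D)$, then $\gamma$ has the envelope $g$ given by $g(t)=\lambda t$
for $0\leq t\leq M$, and $g(M+1)=\gamma(X)$.
\end{lemma}

\begin{proof}
We have $(p-q)^2\geq1$ and $\widehat G(I)\leq B$. By~\eqref{eq:switch}, it
follows that $\gamma(I)\leq\lambda|I|$, with equality when $u_0\notin I$. The
only set of size $M+1$ is~$X$. Hence $g$ is an upper bound, and any linear
extension that ends with $u_0$ achieves it on all prefixes.
\end{proof}

\begin{lemma}
\label{lem:wellformed}
If $p(D)=q(D)$, let $w$ be the word encoded by~$D$. Let $\beta=1$ if $V(D)$ is
unordered and $w\in A$, and $\beta=0$ otherwise. Then $\gamma$ has the envelope
$g_\beta$ given by $g_\beta(0)=0$ and
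\[
g_\beta(t+1)=\lambda\,(t+1)+f_\beta(t)\qquad\text{for } 0\leq t\leq M.
\]
\end{lemma}

\begin{proof}
By the choice of~$H_w$, this $\beta$ is the one of Section~\ref{sec:gain}.
Equation~\eqref{eq:switch} becomes
$\gamma(I)=\lambda|I|+c_0\,G_{H_w}(I\cap X')$, so $\gamma(\emptyset)=0$. Let $I$
be an ideal of size $t+1$. If $u_0\notin I$, then
$\gamma(I)=\lambda(t+1)\leq g_\beta(t+1)$. If $u_0\in I$, then $I\cap X'$ is an
ideal of size~$t$, and Proposition~\ref{prp:envelope} gives the same bound. To
achieve the bound on all prefixes, enumerate~$u_0$, and then a linear extension
of~$X'$ that achieves~$f_\beta$.
\end{proof}

We are now ready to prove Theorem~\ref{thm:main}.

\begin{proof}
The query $Q$ is negation-free, has arity~$1$, and only outputs $\la$ and~$\lb$.
Every step of its construction is effective, starting from the Cook--Levin
reduction for the given machine.

We first reduce $\poss(Q)$ to~$A$. As $A$ is nontrivial, the reduction can
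accept or reject by returning a fixed word inside or outside~$A$. Given $D$
and~$L$, compute $p$, $q$, $\lambda$, $M$, and $\gamma(X)$ in PTIME. Reject
unless $L$ consists of $M+1$ occurrences of~$\la$ and $\gamma(X)$ occurrences
of~$\lb$.

If $p\neq q$, then Lemma~\ref{lem:illformed} and Corollary~\ref{cor:envelope}
decide the instance in PTIME. If $p=q$, recover the encoded word~$w$, and
compute both functions $g_0$ and $g_1$ of Lemma~\ref{lem:wellformed}. We have
$g_0\leq g_1$ pointwise, and the instance is positive iff $d_L\leq g_\beta$
pointwise. So we accept if $d_L\leq g_0$, and we reject if $d_L\leq g_1$ fails.
In the remaining case, the instance is positive iff $\beta=1$. We then reject if
$V(D)$ has two comparable identifiers, and return $w$ otherwise.

We next reduce $A$ to $\poss(Q)$. Given~$w$, compute an unordered or a totally
ordered po-database $D$ by Proposition~\ref{prp:counts}. As $V(D)$ is unordered,
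we have $\beta=1$ iff $w\in A$. The function $g_1$ is nondecreasing, because $f$
is a strictly increasing function into~$\mathbb{N}$. Let $L$ be the word whose
demand is~$g_1$. Since $t^*<M$, we have $g_1(M+1)=g_0(M+1)=\gamma(X)$. Hence $L$
has length $|Q(D)|$, and it can be written in PTIME. As
$g_1(t^*+1)>g_0(t^*+1)$, Corollary~\ref{cor:envelope} shows that
$L\in\pw(Q(D))$ iff $\beta=1$, that is, iff $w\in A$.
\end{proof}

\section{Comparison With Other Work}
\label{sec:compare}

We now relate the result to earlier work, and indicate which ingredients come
from it. We are not aware of a previous non-dichotomy or undecidability result
for the complexity of \poss over \PosRA queries.

\subparagraph*{Order-incomplete data.}
The closest work is~\cite{abds}, whose lower bounds are NP-hardness results for
specific queries. Without accumulation, each of them uses an input relation with
a nonempty order. The conference version~\cite{abdsconf} also stated
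tractability results for unordered and almost unordered inputs in the presence
of products, which were withdrawn after an error was found in a proof.
Example~\ref{exa:partition} shows that \poss is in fact NP-hard on unordered
inputs, and Theorem~\ref{thm:main} shows that these inputs admit the same range
of complexities as arbitrary ones.

\subparagraph*{Shuffles and constrained linear extensions.}
For a union of chains, \poss is the shuffle problem. It is
NP-hard~\cite{wh}, and W[2]-hard in the number of chains even with two
letters~\cite{bevern}. On the algorithmic side, Tan~\cite{tan} decides in
subexponential time whether a poset labeled over a small alphabet has a linear
extension spelling a given word. These results take the poset as input, and do
not compare queries. Amarilli and Paperman~\cite{ap} study a dichotomy
conjecture for a different problem, in which the poset is arbitrary and the
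target is a fixed regular language. Our theorem has no bearing on that
conjecture.

\subparagraph*{Scheduling.}
Placing vertex jobs below edge jobs, and asking for many jobs to be available at
a given time, goes back to the clique reductions of Lenstra and Rinnooy
Kan~\cite{lrk}. Layered po-relations use this idea. Such reductions only need to
analyze one target schedule. Section~\ref{sec:gain} has to determine the answer
for all target words and for all orders on the domain.

\subparagraph*{Non-dichotomy theorems.}
The form of Theorem~\ref{thm:main} follows Feder and Vardi~\cite{fv}, who showed
that several fragments of existential second-order logic contain an equivalent
of every NP problem, and who drew the consequence from Ladner's theorem. One of
these fragments is monotone monadic SNP with inequalities. Related results are
known for infinite-domain constraint satisfaction~\cite{bg} and for querying
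under ontologies~\cite{lw}. In those settings, the fixed part of the problem
states constraints that an input may violate. A \PosRA query states no such
constraints, which is why we need the switch of Equation~\eqref{eq:switch}.

\subparagraph*{Bag semantics.}
Ioannidis and Ramakrishnan~\cite{ir} encoded polynomials by unions of
conjunctive queries, to prove that containment is undecidable under bag
semantics. Section~\ref{sec:counting} uses this encoding, together with standard
arithmetization and Gr\"adel's theorem~\cite{graedel}. Taking a difference of
counts is what allows us to avoid inequalities in selections.

\section{Conclusion}
\label{sec:conclusion}

We have shown that the possibility problems of negation-free \PosRA queries
realize all nontrivial degrees in NP, on arbitrary, unordered, and totally
ordered inputs. If $\mathrm{P}\neq\mathrm{NP}$, the sufficient conditions for
tractability in~\cite{abds} therefore cannot be completed to an effective
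characterization of the tractable queries.

A classification may still exist for smaller languages. Our queries mention the
same relation many times, use both product operators, and use disjunction in one
selection. We do not know whether a dichotomy holds for self-join-free queries,
for queries with a single kind of product, or for queries whose selections are
conjunctions of equalities.

\end{document}
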